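\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}} \newcommand{\bI}{\mathbf{I}} \newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}} \newcommand{\bw}{\mathbf{w}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}} \newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\btheta}{\boldsymbol{\theta}} \newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\E}{\mathbb{E}} \newcommand{\R}{\mathbb{R}}
\newcommand{\Fro}{\mathrm{F}} \newcommand{\op}{\mathrm{op}}
\renewcommand{\hat}{\widehat} \renewcommand{\tilde}{\widetilde}
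\DeclareMathOperator{\tr}{tr}

\title{Mallows-type model averaging: Short proofs of the\\ oracle inequality and the all-subset limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mallows model averaging (MMA) combines least squares estimators with weights fitted on the same data. \citet{Peng2025} bounded its risk for $M$ arbitrary candidate models, errors with four moments, and an estimated variance. We give a one-page proof of this oracle inequality. It uses the first-order condition for the weights, the variance of a quadratic form, and the Cauchy--Schwarz inequality. It also yields more than the original statement: the leading constant is exactly one, and the remainder is an explicit multiple of $M^2/n$ plus a multiple of the mean squared error of the variance estimator. We then give short proofs of the other two theorems of that paper, which identify $2\log p$ as the minimax risk ratio for combining all subsets of $p$ orthogonal regressors. All three proofs are self-contained.
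\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Model averaging (MA) replaces the choice of one regression model by a weighted combination of several. For least squares estimators, a standard way to obtain the weights is to minimize the $C_p$ criterion of \citet{Mallows1973} over the simplex. \citet{Hansen2007} proved that this method, known as Mallows MA (MMA), has the asymptotic optimality (AOP) property for nested models and discretized weights. \citet{Wan2010} and \citet{Zhang2021} treated general models with continuous weights. \citet{Peng2025} added finite-sample risk bounds and determined how closely the best combination of all subset models can be approached. The statements in that paper are simple, but their proofs are long. This suggests two questions.

\emph{How much is needed to prove the oracle inequality for MMA?} Theorem~1 of \citet{Peng2025}, which is our main subject, compares MMA with the best convex combination of the candidates. Its proof imports four maximal inequalities from \citet{Zhang2021} and uses them to bound seven shifted suprema. The argument is run once for the loss and again for the risk function evaluated at the random weights, and the two results are joined by solving a quadratic inequality. The resulting leading constant exceeds one.

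\emph{Is there a direct route to the factor $2\log p$?} Theorems~2 and~3 of the same paper give matching bounds for all-subset MA. The lower bound passes through a reduction to a sequence model, a Bayes problem with a ratio loss, and Bernstein's inequality. The upper bound uses Stein's identity and a separate analysis of three ranges of signal strength.

\subsection{Contributions}

First, we prove the oracle inequality in a single pass and without auxiliary lemmas. With known variance, the random part of our bound on the excess loss is one function $Z(\bA,\bB)$ of two matrices, evaluated on the diagonal. It is affine in $\bA$ and linear in $\bB$. We expand the first argument over the $M$ candidates and the second in an orthonormal basis of size at most $M$. This leaves at most $M^2$ fixed random variables, each of bounded variance. An estimated variance adds one line to the proof. The bound has leading constant one and implies the original inequality for every value of its free parameter.

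Second, we prove both all-subset theorems under their original assumptions. For the lower bound, we clear the denominator of the risk ratio before averaging over a prior, so no concentration inequality is needed. For the upper bound, we take a weighted mean of two elementary risk bounds, so no case analysis is needed.

Our three theorems carry the same numbers as their counterparts in \citet{Peng2025}. All references to that paper are to its version of September 2026.

\subsection{Other related work}

\emph{Aggregation of linear estimators.} The closest later work is \citet{Peng2026}. Its Theorem~2 gives leading constant one and the better remainder $M/n$ for affine candidates, by chaining and peeling. It assumes i.i.d.\ sub-Gaussian errors and a known variance, so it does not cover the setting considered here. Two of our ingredients appear there and, in a related form, in \citet{Bellec2018}: the negative quadratic term supplied by strong convexity of the criterion, and a norm that measures signal and noise together. Expansion in an orthonormal basis is classical for deterministic candidates \citep{Tsybakov2003,Rigollet2007}. Self-normalized second-moment bounds of orders $M$ and $M^2$ for MMA are due to \citet{Zhang2021}, and our bound on $Z$ is of the same kind. The variance bound for quadratic forms that we derive is standard \citep[cf.][]{Whittle1960}. What we add is the observation that, after centering at the oracle, one such bound controls all the terms at once.

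\emph{Thresholding and risk inflation.} The factor $2\log p$ goes back to \citet{Donoho1994} and \citet{Foster1994}. We borrow from \citet{Donoho1994} the sparse two-point prior, also used by \citet{Averkamp2003} and \citet{Peng2025}, and the practice of bounding a thresholding risk both near zero and uniformly. \citet{Johnstone2019} gives a textbook account, in which the lower bound is deduced from the minimax risk over sparse vectors. The estimator in our upper bound is the non-negative garrote of \citet{Breiman1995}, whose oracle inequalities were studied by \citet{Gao1998}. For other approaches to the all-subset oracle under additional conditions on the signal, see \citet{PengLiYang2025} and \citet{Cui2026}.

\subsection{Organization}

Section~\ref{sec:setup} defines the estimators and their benchmarks. Section~\ref{sec:general} states the oracle inequality, and Section~\ref{sec:subset} states the all-subset bounds. Section~\ref{sec:discuss} comments on the scope of the method. The Appendix contains the complete proofs.

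\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

The data are $\by=\bmu+\beps\in\R^n$, where $\bmu$ is unknown and $\epsilon_1,\ldots,\epsilon_n$ are independent with mean zero and common variance $\sigma^2>0$. They need not be identically distributed.

\begin{assumption}\label{ass:moment}
There is a finite constant $\nu$ such that $\E\epsilon_i^4\leq\nu$ for all $i$.
\end{assumption}

Note that $\sigma^4\leq\nu$. An estimator $\hat{\bmu}$ has loss $L_n(\hat{\bmu},\bmu)\triangleq n^{-1}\|\hat{\bmu}-\bmu\|^2$ and risk $R_n(\hat{\bmu},\bmu)\triangleq\E L_n(\hat{\bmu},\bmu)$. For estimators with data-driven weights, this expectation includes the randomness of the weights. We write $\|\cdot\|$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{\Fro}$ for the Euclidean, operator, and Frobenius norms, and $x_+\triangleq\max(x,0)$. In asymptotic statements, $\sigma$ and $\nu$ are fixed.

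\subsection{MMA with general candidate models}

Let $\mathcal{M}$ be any collection of $M$ linear subspaces of $\R^n$, where $M$ may depend on $n$, and let $\bP_1,\ldots,\bP_M$ be the orthogonal projections onto them. For $\bw$ in the simplex $\mathcal{W}\triangleq\{\bw\in[0,1]^M:\sum_m w_m=1\}$, put $\bP(\bw)\triangleq\sum_m w_m\bP_m$. The benchmark is
\[
R^*_{\mathcal{M}}(\bmu)\triangleq\min_{\bw\in\mathcal{W}}R_n(\bP(\bw)\by,\bmu),
\]
and $\bw^*$ denotes a non-random minimizer. Let $\hat{\sigma}^2$ be any estimator of $\sigma^2$; it may depend on $\by$ in an arbitrary way. The MMA estimator is $\hat{\bmu}_{\mathrm{MMA}}\triangleq\bP(\hat{\bw})\by$, where $\hat{\bw}$ is any measurable minimizer over $\mathcal{W}$ of
\begin{equation}\label{eq:criterion}
\|\by-\bP(\bw)\by\|^2+2\hat{\sigma}^2\tr\bP(\bw).
\end{equation}

\subsection{Construction of candidate models}

For the all-subset problem, let $\bpsi_1,\ldots,\bpsi_p\in\R^n$ be orthogonal with $\|\bpsi_j\|^2=n$. Put $\theta_j\triangleq\bpsi_j^\top\bmu/n$ and $\tilde{\theta}_j\triangleq\bpsi_j^\top\by/n$. Each $\mathcal{I}\subseteq\{1,\ldots,p\}$ gives the least squares estimator $\sum_{j\in\mathcal{I}}\tilde{\theta}_j\bpsi_j$. Let $R^*_{AS}(\bmu)$ be the smallest risk of a combination of these $2^p$ estimators with non-random weights. Convex and unrestricted weights give the same value, as shown in Section~\ref{sec:prelim}. Throughout, $\tau\triangleq\sqrt{2\log p}$.

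\section{General candidate models}\label{sec:general}

\subsection{Oracle inequality}

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass:moment}, for every $n$, every $\bmu\in\R^n$, and every set $\mathcal{M}$ of $M$ candidate models,
\begin{equation}\label{eq:oracle}
R_n(\hat{\bmu}_{\mathrm{MMA}},\bmu)\leq R^*_{\mathcal{M}}(\bmu)+\frac{17\nu}{\sigma^2}\,\frac{M^2}{n}+\frac{2}{\sigma^2}\,\E(\hat{\sigma}^2-\sigma^2)^2.
\end{equation}
\end{theorem}

Theorem~1 of \citet{Peng2025} asserts, under the same assumption, that for all $\delta>0$ the risk of MMA is at most
\begin{equation}\label{eq:original}
(1+C\delta)R^*_{\mathcal{M}}(\bmu)+\frac{C(1+\delta)^3M}{\delta n}+\frac{C(1+\delta)M^2}{n}+\frac{C(1+\delta)^2}{\delta}\,\E(\hat{\sigma}^2-\sigma^2)^2,
\end{equation}
with $C$ independent of $n$ and $\delta$. Since $(1+\delta)^2/\delta\geq1$, this follows from \eqref{eq:oracle} term by term with $C=\max(17\nu,2)/\sigma^2$.

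\begin{remark}
The parameter $\delta$ enters \eqref{eq:original} because a fraction of the risk is spent on absorbing the random terms. Our proof absorbs them with the curvature of the criterion \eqref{eq:criterion}, which leaves the oracle risk untouched. The proof uses only that each $\bP_m$ is non-random and symmetric with eigenvalues in $[0,1]$. It therefore also covers ridge regression and smoothing spline candidates with fixed tuning parameters.
\end{remark}

\subsection{Implications for AOP with general candidates}

Dividing \eqref{eq:oracle} by the oracle risk gives the following statement.

\begin{corollary}\label{cor:aop}
If Assumption~\ref{ass:moment} holds and $M^2/n+\E(\hat{\sigma}^2-\sigma^2)^2=o(R^*_{\mathcal{M}}(\bmu))$, then $R_n(\hat{\bmu}_{\mathrm{MMA}},\bmu)\leq[1+o(1)]R^*_{\mathcal{M}}(\bmu)$.
\end{corollary}

Condition (3.7) of \citet{Peng2025} places the same restriction on $M$ and also requires $\E(\hat{\sigma}^2-\sigma^2)^2=o(M/n)$. Under that restriction on $M$, Corollary~\ref{cor:aop} allows a mean squared error of order $M^2/n$. In particular, the parametric order $1/n$ is enough even when $M$ is fixed.

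\section{All-subset candidate models}\label{sec:subset}

\subsection{Fundamental limit}

Let $\Theta^*\triangleq\{\btheta\in\R^p:\max_j|\theta_j|\leq\sigma\tau/\sqrt{n}\}$. For $\Theta\subseteq\R^p$, write $\mathcal{C}(\Theta)\triangleq\{\sum_j\theta_j\bpsi_j:\btheta\in\Theta\}$.

\begin{theorem}\label{thm:lower}
Let $\beps\sim N(\mathbf{0},\sigma^2\bI)$. There are numbers $\ell_p$, depending only on $p$ and $\sigma$, such that $\ell_p/(2\log p)\to1$ as $p\to\infty$ and
\begin{equation}\label{eq:lower}
\inf_{\hat{\bmu}}\sup_{\bmu\in\mathcal{C}(\Theta)}\frac{R_n(\hat{\bmu},\bmu)}{n^{-1}+R^*_{AS}(\bmu)}\geq\ell_p
\end{equation}
for all $2\leq p\leq n$ and all $\Theta\supseteq\Theta^*$. The infimum ranges over all measurable functions of $\by$.
\end{theorem}

This contains both parts of Theorem~2 of \citet{Peng2025}. For diverging $p$, the bound is $[1+o(1)]2\log p$. For fixed $p$, note that there is an integer $\underline{p}$, independent of $n$, such that $\ell_p>2$ for all $p\geq\underline{p}$.

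\subsection{Attainability}

The Adap estimator of \citet{Peng2025} is $\hat{\bmu}_{\mathrm{Adap}}\triangleq\sum_j\hat{v}_j\tilde{\theta}_j\bpsi_j$, where $(\hat{v}_1,\ldots,\hat{v}_p)$ minimizes
\begin{equation}\label{eq:adap}
\Bigl\|\by-\sum_{j=1}^p v_j\tilde{\theta}_j\bpsi_j\Bigr\|^2+2\sigma^2\tau^2\sum_{j=1}^p v_j
\end{equation}
over $[0,1]^p$.

\begin{theorem}\label{thm:upper}
Suppose that $\bpsi_j^\top\beps/n\sim N(0,\sigma^2/n)$ for each $j$, and let $K_p\triangleq2+(1+\sqrt{2\log p})^2$. Then, for all $1\leq p\leq n$ and all $\bmu\in\R^n$,
\begin{equation}\label{eq:upper}
R_n(\hat{\bmu}_{\mathrm{Adap}},\bmu)\leq K_p\,R^*_{AS}(\bmu)+\frac{8\sigma^2}{n}.
\end{equation}
\end{theorem}

For Adap, the ratio in \eqref{eq:lower} is thus at most $\max(K_p,8\sigma^2)$ on all of $\R^n$. This number does not depend on $n$ when $p$ is fixed, and it equals $[1+o(1)]2\log p$ when $p\to\infty$. These are the two assertions of Theorem~3 of \citet{Peng2025}.

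\section{Conclusion and discussion}\label{sec:discuss}

The oracle inequality for MMA follows from one optimality condition and one second-moment calculation, and it holds with leading constant one. The two all-subset bounds each reduce to a short calculation with a single normal variable.

The proof of Theorem~\ref{thm:oracle} also shows where $M^2$ comes from. One factor bounds the dimension of the space spanned by the differences of the candidates. The other arises from summing over the vertices of the simplex. We do not claim that this order is optimal. For sub-Gaussian errors and known variance, \citet{Peng2026} removes one factor, and our argument does not decide whether that is possible under Assumption~\ref{ass:moment} alone.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Proof of the results in Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:oracle}}

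Put $\bD_m\triangleq\bP_m-\bP(\bw^*)$ and $\bD\triangleq\bP(\hat{\bw})-\bP(\bw^*)=\sum_m\hat{w}_m\bD_m$. Each $\bD_m$ is non-random. It is a difference of two symmetric matrices with eigenvalues in $[0,1]$, so $\|\bD_m\|_{\op}\leq1$. For $n\times n$ matrices, define
\begin{align*}
N(\bB)^2&\triangleq\|\bB\bmu\|^2+\sigma^2\|\bB\|_{\Fro}^2,\\
Q(\bG)&\triangleq\beps^\top\bG\beps-\sigma^2\tr\bG,\\
Z(\bA,\bB)&\triangleq2\beps^\top(\bI-\bA)\bB\bmu+Q\bigl((2\bI-\bA)\bB\bigr).
\end{align*}
The norm $N$ comes from an inner product, and $Z$ is affine in $\bA$ and linear in $\bB$.

\medskip
\noindent\textbf{Step 1: The first-order condition.}
The derivative of \eqref{eq:criterion} at $\hat{\bw}$ in the direction $\bw^*-\hat{\bw}$ is nonnegative. That is, $(\hat{\bmu}_{\mathrm{MMA}}-\by)^\top\bD\by\leq-\hat{\sigma}^2\tr\bD$. Hence the excess loss $\Delta\triangleq\|\hat{\bmu}_{\mathrm{MMA}}-\bmu\|^2-\|\bP(\bw^*)\by-\bmu\|^2$ satisfies
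\begin{equation}\label{eq:basic}
\begin{split}
\Delta&=2(\hat{\bmu}_{\mathrm{MMA}}-\bmu)^\top\bD\by-\|\bD\by\|^2\\
&\leq2\beps^\top\bD\by-\|\bD\by\|^2-2\hat{\sigma}^2\tr\bD\\
&=Z(\bD,\bD)-N(\bD)^2+2(\sigma^2-\hat{\sigma}^2)\tr\bD.
\end{split}
\end{equation}
The last line is obtained by substituting $\by=\bmu+\beps$ and using the symmetry of $\bD$.

\medskip
\noindent\textbf{Step 2: A second-moment bound.}
Fix a non-random $N$-orthonormal basis $\bB_1,\ldots,\bB_d$ of the span of $\bD_1,\ldots,\bD_M$, so that $d\leq M$. Write $\bD=\sum_k c_k\bB_k$. Since $\sum_k c_k^2=N(\bD)^2$ and $\sum_m\hat{w}_m^2\leq\sum_m\hat{w}_m=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
Z(\bD,\bD)=\sum_{m,k}\hat{w}_mc_k\,Z(\bD_m,\bB_k)\leq T\,N(\bD),
\qquad T\triangleq\Bigl[\sum_{m,k}Z(\bD_m,\bB_k)^2\Bigr]^{1/2}.
\end{equation}
For non-random $\bG$, the summands in
\[
Q(\bG)=\sum_iG_{ii}(\epsilon_i^2-\sigma^2)+\sum_{i<j}(G_{ij}+G_{ji})\epsilon_i\epsilon_j
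\]
are centered and uncorrelated, so $\E Q(\bG)^2\leq2\nu\|\bG\|_{\Fro}^2$. Also, $\|\bI-\bD_m\|_{\op}\leq2$ and $\|2\bI-\bD_m\|_{\op}\leq3$. The triangle inequality in $L^2$, followed by Cauchy--Schwarz and $N(\bB_k)=1$, therefore yields
\[
\E Z(\bD_m,\bB_k)^2\leq\Bigl(4\sigma\|\bB_k\bmu\|+3\sqrt{2\nu}\,\|\bB_k\|_{\Fro}\Bigr)^2\leq16\sigma^2+\frac{18\nu}{\sigma^2}\leq\frac{34\nu}{\sigma^2}.
\]
Thus $\E T^2\leq34\nu M^2/\sigma^2$.

\medskip
\noindent\textbf{Step 3: Completing the square.}
Since $|\tr\bD|\leq\sqrt{n}\,\|\bD\|_{\Fro}\leq\sqrt{n}\,N(\bD)/\sigma$, the last term of \eqref{eq:basic} is at most $V N(\bD)$, where $V\triangleq2\sqrt{n}\,|\hat{\sigma}^2-\sigma^2|/\sigma$. Together with \eqref{eq:cs}, this gives
\[
\Delta\leq(T+V)N(\bD)-N(\bD)^2\leq\frac{(T+V)^2}{4}\leq\frac{T^2+V^2}{2}.
\]
Taking expectations and dividing by $n$ proves \eqref{eq:oracle}. \qed

\section{Proof of the results in Section~\ref{sec:subset}}

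\subsection{Preliminaries}\label{sec:prelim}

Let $\bu_j\triangleq\bpsi_j/\sqrt{n}$, $t_j\triangleq\bu_j^\top\bmu/\sigma$, and $z_j\triangleq\bu_j^\top\by/\sigma$. Then $z_j$ has mean $t_j$ and variance one, and $\tilde{\theta}_j\bpsi_j=\sigma z_j\bu_j$. Let $\bmu_\perp$ be the component of $\bmu$ orthogonal to all the $\bu_j$. Below, $\xi$ is a standard normal variable and $\phi$ is its density.

Any linear combination of the subset estimators has the form $\sigma\sum_j\gamma_jz_j\bu_j$. Every $(\gamma_j)\in[0,1]^p$ arises from the convex weights $w_{\mathcal{I}}=\prod_{j\in\mathcal{I}}\gamma_j\prod_{j\notin\mathcal{I}}(1-\gamma_j)$. Put $h(t)\triangleq t^2/(1+t^2)$. The quantity $\E(\gamma_jz_j-t_j)^2=(1-\gamma_j)^2t_j^2+\gamma_j^2$ has minimum $h(t_j)$, attained at $\gamma_j=h(t_j)\in[0,1]$. Hence
\begin{equation}\label{eq:ideal}
nR^*_{AS}(\bmu)=\|\bmu_\perp\|^2+\sigma^2\sum_{j=1}^ph(t_j).
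\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $a\triangleq\tau-\sqrt{\tau}$ and $\kappa\triangleq\tau/p$. For $p\geq2$, we have $0<a<\tau$ and $0<\kappa<1$. Draw $t_1,\ldots,t_p$ independently, each equal to $a$ with probability $\kappa$ and to $0$ otherwise. Then $\bmu=\sigma\sum_jt_j\bu_j$ always lies in $\mathcal{C}(\Theta^*)$.

Take an estimator $\hat{\bmu}$ whose supremum $\rho$ in \eqref{eq:lower} is finite, and let $\hat{t}_j\triangleq\bu_j^\top\hat{\bmu}/\sigma$. Average the inequality $nR_n(\hat{\bmu},\bmu)\leq\rho\,[1+nR^*_{AS}(\bmu)]$ over the prior. By Bessel's inequality, \eqref{eq:ideal}, and $\E h(t_j)\leq\kappa$,
\begin{equation}\label{eq:average}
\sigma^2\sum_{j=1}^p\E(\hat{t}_j-t_j)^2\leq\rho\,(1+\sigma^2p\kappa),
\end{equation}
where $\E$ now includes the prior.

Fix $j$ and condition on all $t_i$ with $i\neq j$. Let $f_0$ and $f_1$ be the densities of $\by$ when $t_j=0$ and $t_j=a$. Under $f_1$, the ratio $f_1/f_0=e^{az_j-a^2/2}$ is distributed as $e^{a^2/2+a\xi}$. For $\alpha,\beta>0$, the minimum over $x$ of $\alpha x^2+\beta(x-a)^2$ is $a^2\beta/(1+\beta/\alpha)$. Applying this under the integral sign,
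\[
\int\bigl[(1-\kappa)f_0\,\hat{t}_j^{\,2}+\kappa f_1\,(\hat{t}_j-a)^2\bigr]\,d\by\geq\kappa a^2q_p,
\qquad q_p\triangleq\E\biggl[\frac{1}{1+\frac{\kappa}{1-\kappa}e^{a^2/2+a\xi}}\biggr].
\]
The left side is the conditional mean of $(\hat{t}_j-t_j)^2$, so every summand in \eqref{eq:average} is at least $\kappa a^2q_p$. Since $p\kappa=\tau$,
\[
\rho\geq\ell_p\triangleq\frac{\sigma^2\tau}{1+\sigma^2\tau}\,a^2q_p.
\]

Finally, $a^2/2\leq a\tau/2=\log p-\tau^{3/2}/2$. Thus $\kappa e^{a^2/2+a\xi}\leq\tau e^{\tau|\xi|-\tau^{3/2}/2}\to0$ for each value of $\xi$ as $p\to\infty$. As $\kappa\to0$, bounded convergence gives $q_p\to1$. Since $a/\tau\to1$, we conclude that $\ell_p/\tau^2\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Up to a term free of the weights, \eqref{eq:adap} equals $\sigma^2\sum_j[(1-v_j)^2z_j^2+2\tau^2v_j]$. Minimizing each summand over $[0,1]$ gives $\hat{v}_jz_j=z_j-s(z_j)$, where
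\[
s(x)\triangleq\begin{cases}x,&|x|\leq\tau,\\ \tau^2/x,&|x|>\tau.\end{cases}
\]
Consequently,
\begin{equation}\label{eq:adaprisk}
nR_n(\hat{\bmu}_{\mathrm{Adap}},\bmu)=\|\bmu_\perp\|^2+\sigma^2\sum_{j=1}^pr(t_j),
\qquad r(t)\triangleq\E[\xi-s(t+\xi)]^2.
\end{equation}

The function $s$ is $1$-Lipschitz and satisfies $|s|\leq\tau$. So $x-s(x)$ is $2$-Lipschitz, and it vanishes on $[-\tau,\tau]$. Using $\phi(\tau+x)\leq e^{-\tau^2/2}\phi(x)$ for $x\geq0$, we obtain
\[
r(0)\leq4\,\E(|\xi|-\tau)_+^2=8\int_0^\infty x^2\phi(\tau+x)\,dx\leq4e^{-\tau^2/2}=\frac{4}{p}.
\]
The two properties of $s$ now give two bounds, both valid for every $t$:
\[
r(t)\leq2r(0)+2t^2\leq\frac{8}{p}+2t^2
\qquad\text{and}\qquad
r(t)\leq(1+\tau)^2.
\]
Average them with weights $1-h(t)$ and $h(t)$. Because $[1-h(t)]\,t^2=h(t)$, the result is
\[
r(t)\leq\frac{8}{p}+K_p\,h(t).
\]
Insert this into \eqref{eq:adaprisk} and compare with \eqref{eq:ideal}, using $K_p\geq1$. This proves \eqref{eq:upper}. \qed

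\end{document}
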